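# CONDITIONAL SUPPORT CONSISTENCY FROM A HELD-OUT DRAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contextual robust optimization can learn an uncertainty set by placing local regions around the scenarios whose contexts are nearest to a query. The main theorem of Anonymous (2026) bounds the Hausdorff distance from this set to the conditional support, and the excess cost of the resulting decision. Its proof combines binomial concentration, a finite cover of the support, and a union bound over that cover. This note replaces all three with one observation, used twice: a sample with a large error is likely to be exposed by an independent draw. The proof is self-contained and recovers every conclusion of the theorem with explicit constants, without using the covering-number hypothesis.

## 1 INTRODUCTION

A two-stage robust decision is only as reliable as the set of scenarios it hedges against. CUB-RO (Anonymous, 2026) builds this set from the $K$ observations whose contexts are closest to the current one. The main guarantee of that paper is its Theorem 4, which states that the learned set approaches the conditional support at rate

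$$(K/n)^{1/m_S}+(\log K/K)^{1/m_Z}+R_n,$$

where $R_n$ is the largest local radius. The theorem also transfers this rate to decisions computed with an inexact solver.

Two things can go wrong. The retrieved contexts may be far from the query, or their scenarios may leave a hole in the support. The original proof handles the first with a concentration inequality and the second with a discretization. However, each failure creates a ball of known probability mass, which a held-out draw can detect. We can therefore bound both by the same short computation.

The contributions of this note are:

- We prove the full theorem without concentration inequalities, covers, or packings. The only probabilistic tools are independence, symmetry, and $1-p\le e^{-p}$.
- We obtain a finite-sample statement with explicit constants.
- As a supplement, we show that the hypothesis $R_n=o_p(1)$ holds automatically when the radius multiplier and the condition number of the scaling matrix stay bounded.

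## 2 RELATED WORK

**Support estimation and covering radii.** The closest work is the proof of Theorem 4 in Anonymous (2026), the only earlier proof of that statement known to us. Its coverage step follows the usual argument for unconditional samples (Cuevas & Rodríguez-Casal, 2004; Chazal et al., 2013, Theorem 3.3). The shortest version we know is that of Reznikov & Saff (2015, Theorem 2.1). It chooses a maximal separated set, bounds its size by packing, moves an empty ball to a point of that set, and sums over the points. Recent work follows the same route (Kinger et al., 2026, Lemmas 9–10). In contrast, the proof below never discretizes the support.

**Nearest-neighbor radii.** The distance to the $K$th neighbor is commonly bounded through the Chernoff inequality (Singh & Póczos, 2016, Lemma 6) or uniform order statistics (Biau & Devroye, 2015). We use only the fact that a new observation has a uniformly distributed rank. This is the classical principle behind distribution-free tolerance limits (Wilks, 1941).

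**Held-out draws and uncovered mass.** The underlying ideas are old. Robbins (1944) computes the expected measure of a random set from pointwise probabilities. Rogers (1957) obtains coverings by enlarging random bodies that leave little volume uncovered. Haussler & Welzl (1987) detect a missed region with a second sample. In scenario optimization, Kanamori & Takeda (2012) and Mohajerin Esfahani et al. (2015) use a lower bound on the mass of balls to turn a violation probability into a worst-case bound. We claim none of these ideas as new, and we invoke no result from these papers. Our contribution is to show that this device supplies the whole probabilistic part of the conditional theorem.

## 3 PRELIMINARIES

**Data and assumptions.** Let $(S_i,Z_i)_{i=1}^n$ be independent copies of $(S,Z)$, where $S$ lies in a space with metric $d_S$ and $Z\in\mathbb R^d$. Write $P_{s'}$ for the conditional law of $Z$ given $S=s'$, and $\mathcal C(s')$ for its support. Fix a query $s$ with compact target set $\mathcal C=\mathcal C(s)$. Let $d_H$ denote Euclidean Hausdorff distance.

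We assume that there is $r_0>0$ such that, for all $0<r\le r_0$, all $s',s''$ within $r_0$ of $s$, and all $z\in\mathcal C$:

- (i) $\Pr\{d_S(S,s)\le r\}\ge c_Sr^{m_S}$;
- (ii) $d_H(\mathcal C(s'),\mathcal C(s''))\le L_S\,d_S(s',s'')$;
- (iii) $P_{s'}\{y:\|y-z\|\le r+L_S\,d_S(s',s)\}\ge c_Zr^{m_Z}$.

Here $c_S,c_Z,m_S,m_Z>0$ and $L_S\ge0$. These are the hypotheses of the original theorem, with its covering-number bound omitted.

**The learned set.** Put $D_i=d_S(S_i,s)$. Let $I$ index the $K$ smallest of $D_1,\dots,D_n$, with ties resolved by index. Take a nonsingular matrix $B$ and a multiplier $\beta\ge0$, both of which may depend on the data. For $K\ge2$ and $i\in I$, let $d_i=\min_{j\in I\setminus\{i\}}\|B^{-1}(Z_i-Z_j)\|$. CUB-RO uses

$$\mathcal U=\bigcup_{i\in I}\{Z_i+Bu:\|u\|\le\beta d_i\},\qquad R_n=\beta\|B\|_{\rm op}\max_{i\in I}d_i .$$

The main proof needs only two properties of this set. It contains the selected centers $Z_i$, $i\in I$, and each of its points is within $R_n$ of one of them.

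**Decisions.** For first-stage cost $c^\top x$, $x\in\mathcal X$, and real-valued recourse cost $Q$, define

$$H_A(x)=\sup_{z\in A}Q(x,z),\qquad F_A(x)=c^\top x+H_A(x).$$

Column-and-constraint generation (Zeng & Zhao, 2013) ends with a pair $(\hat x,\hat\eta)$ and a scenario $\hat z\in\mathcal U$. As in the original theorem, we assume the following.

- (iv) The pair $(\hat x,\hat\eta)$ globally minimizes $c^\top x+\eta$ subject to $x\in\mathcal X$ and $Q(x,z)\le\eta$ for all $z$ in some subset of $\mathcal U$. Moreover, $Q(\hat x,\hat z)\le\hat\eta+\tau$.

The separation error is $\delta_{\rm sep}=H_{\mathcal U}(\hat x)-Q(\hat x,\hat z)$. With $d_Q(z,u)=\sup_x|Q(x,z)-Q(x,u)|$, the two set-approximation errors are

$$\varepsilon_{\rm miss}=\sup_{z\in\mathcal C}\inf_{u\in\mathcal U}d_Q(z,u),\qquad \varepsilon_{\rm spur}=\sup_{u\in\mathcal U}\inf_{z\in\mathcal C}d_Q(z,u).$$

## 4 MOTIVATION: A HOLE HAS MASS

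Ignore contexts for a moment. Draw $K$ independent points from a law under which every $r$-ball centered in the support has mass at least $p$. Then draw one more point $Y$.

If some support point is farther than $2r$ from the sample, its entire $r$-ball is farther than $r$ from the sample, and $Y$ lands in that ball with probability at least $p$. On the other hand, once $Y$ is fixed, each sample point lands within $r$ of it with probability at least $p$. Hence

$$p\,\Pr\{\text{covering radius}>2r\}\le\Pr\{Y\text{ is farther than }r\text{ from the sample}\}\le(1-p)^K .$$

This line replaces the covering argument. For $p=ar^b$, it gives the tail bound of Chazal et al. (2013, Theorem 3.3) without the factor $2^b$. The upper bound does not require the sample points to share a law, so the argument extends to retrieved scenarios.

## 5 MAIN RESULTS

### 5.1 Set and decision bounds

**Theorem 1 (Conditional support consistency).** *Assume (i)–(iii).*

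*(a) Let $2\le K\le n$ and $0<\alpha<1$, and suppose that*

$$t=\Big(\frac{K}{\alpha c_Sn}\Big)^{1/m_S}\quad\text{and}\quad r=\Big(\frac{\log K}{c_ZK}\Big)^{1/m_Z}$$

*are at most $r_0$. With probability at least $1-\alpha-1/\log K$,*

$$d_H(\mathcal U,\mathcal C)\le L_St+\max\{2r,R_n\}. \tag{1}$$

*(b) If (iv) holds and $Q(x,\cdot)$ is $L_Q$-Lipschitz for every $x$, then*

$$F_{\mathcal C}(\hat x)-\inf_xF_{\mathcal C}(x)\le\varepsilon_{\rm miss}+\varepsilon_{\rm spur}+\delta_{\rm sep}+\tau\le2L_Q\,d_H(\mathcal U,\mathcal C)+\delta_{\rm sep}+\tau. \tag{2}$$

*(c) Let $K=K_n\to\infty$ with $K_n/n\to0$, and put $a_n=(K_n/n)^{1/m_S}+(\log K_n/K_n)^{1/m_Z}$. Then*

$$d_H(\mathcal U,\mathcal C)=O_p(a_n+R_n).$$

*In particular, $d_H(\mathcal U,\mathcal C)\to0$ in probability if $R_n=o_p(1)$. If the hypotheses of (b) hold for each $n$, then*

$$F_{\mathcal C}(\hat x_n)-\inf_xF_{\mathcal C}(x)=O_p\big(L_Q[a_n+R_n]+\delta_{{\rm sep},n}+\tau_n\big).$$

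Part (c) is Theorem 4 of Anonymous (2026) in full. Appendix A.1 contains the complete proof. The following supplement, proved in Appendix A.2, is not used in that proof.

**Proposition 2 (Vanishing radii).** *In the setting of Theorem 1(c), if $\beta\|B\|_{\rm op}\|B^{-1}\|_{\rm op}=O_p(1)$, then $R_n=O_p(a_n)$.*

### 5.2 Comparison with the original proof

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2026) | This note |
|---|---|---|
| Retrieved contexts are close | Binomial concentration | Held-out draw, equation 3 |
| Scenarios leave no hole | Covering-number bound, finite cover, miss probability, union bound | Held-out draw and miss probability, equation 4 |
| Set error and decision error | Proposition 3, Theorems 2 and 7 | The same reasoning, condensed |

The simplification lies in the first two rows. The covering-number hypothesis could also be removed from the original proof, by adding a packing argument based on (iii). Here there is nothing to add, because no cover is used. The cost is that equation 3 gives a polynomial tail for the context radius, whereas concentration gives an exponential one. The original theorem is an $O_p$ statement, so none of its conclusions is weakened.

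## 6 CONCLUSION

Both statistical terms in the CUB-RO guarantee come from testing the training sample against an independent draw. A held-out context gives $(K/n)^{1/m_S}$, and a held-out scenario gives $(\log K/K)^{1/m_Z}$. The remaining steps are deterministic and hold for any set that contains the retrieved scenarios and stays within $R_n$ of them.

## A PROOFS

### A.1 Proof of Theorem 1

Let

$$\rho=\max_{i\in I}D_i,\qquad g(z)=\min_{i\in I}\|z-Z_i\|,\qquad p=c_Zr^{m_Z}=\frac{\log K}{K}.$$

Independently of the data, draw a copy $D_0$ of $d_S(S,s)$ and a scenario $Y\sim P_s$. Almost surely, $Y\in\mathcal C$ and $Z_i\in\mathcal C(S_i)$ for all $i$.

**The contexts are close.** Sort $D_0,\dots,D_n$, breaking ties uniformly at random. By symmetry, $D_0$ is among the first $K$ with probability $K/(n+1)$. It is among the first $K$ whenever $D_0<\rho$. By (i) and independence,

$$c_St^{m_S}\Pr\{\rho>t\}\le\Pr\{D_0\le t<\rho\}\le\frac K{n+1}. \tag{3}$$

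Thus $\Pr\{\rho>t\}\le\alpha$.

**The scenarios leave no hole.** Let $E$ be the event that $\rho\le t$ and $g(z)>L_St+2r$ for some $z\in\mathcal C$. We claim that

$$p\Pr(E)\le\Pr\{\rho\le t,\ g(Y)>L_St+r\}\le(1-p)^K. \tag{4}$$

For the first inequality, condition on the data. On $E$, the triangle inequality gives $g>L_St+r$ throughout the closed $r$-ball around such a point $z$. By (iii) with $s'=s$, this ball contains $Y$ with probability at least $p$.

For the second, condition on $Y$ and $S_1,\dots,S_n$. This fixes $I$ and $\rho$ and leaves the $Z_i$ independent with laws $P_{S_i}$. If $\rho\le t$, then (iii) places each of the $K$ selected scenarios within $L_St+r$ of $Y$ with probability at least $p$.

Since $(1-p)^K\le e^{-Kp}=1/K$, equation 4 gives $\Pr(E)\le1/\log K$.

**Part (a).** With probability at least $1-\alpha-1/\log K$, we have $\rho\le t$ and $E$ fails. Every point of $\mathcal C$ is then within $L_St+2r$ of a selected center, which belongs to $\mathcal U$. Every point of $\mathcal U$ is within $R_n$ of a selected center $Z_i\in\mathcal C(S_i)$, which by (ii) is within $L_St$ of $\mathcal C$. This proves equation 1.

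**Part (b).** For any nonempty set $A$, the definition of $d_Q$ gives $Q(x,z)\le H_A(x)+\inf_{u\in A}d_Q(z,u)$. Taking suprema over $z$ yields $F_{\mathcal C}\le F_{\mathcal U}+\varepsilon_{\rm miss}$ and $F_{\mathcal U}\le F_{\mathcal C}+\varepsilon_{\rm spur}$.

By (iv), $H_{\mathcal U}(\hat x)\le\hat\eta+\tau+\delta_{\rm sep}$. For every $x\in\mathcal X$, the pair $(x,H_{\mathcal U}(x))$ is feasible for the problem in (iv). Hence

$$F_{\mathcal C}(\hat x)-\varepsilon_{\rm miss}-\delta_{\rm sep}-\tau\ \le\ c^\top\hat x+\hat\eta\ \le\ F_{\mathcal U}(x)\ \le\ F_{\mathcal C}(x)+\varepsilon_{\rm spur}.$$

Taking the infimum over $x$ gives the first inequality in equation 2. The second follows from $d_Q(z,u)\le L_Q\|z-u\|$.

**Part (c).** Fix $\alpha$. For all large $n$, we have $t,r\le r_0$ and $1/\log K_n\le\alpha$. By (a), $d_H(\mathcal U,\mathcal C)\le M_\alpha(a_n+R_n)$ with probability at least $1-2\alpha$, where $M_\alpha$ does not depend on $n$. This is the first rate. Consistency follows because $a_n\to0$, and (b) gives the decision rate. □

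### A.2 Proof of Proposition 2

Each selected center now serves as the held-out point for the others. Fix $\alpha$, keep $t,r,p,\rho$ as above, and put $r'=4^{1/m_Z}r$. Take $n$ large enough that $K\ge2$ and $t,r'\le r_0$.

Condition on the contexts and suppose $\rho\le t$. For $i\in I$, condition also on $Z_i$. By (ii), there is $z\in\mathcal C$ within $L_St$ of $Z_i$. By (iii) at $z$, each of the other $K-1$ centers independently lies within $r'+2L_St$ of $Z_i$ with probability at least $4p$. The probability that none does is at most $e^{-4p(K-1)}\le K^{-2}$.

Sum over $i\in I$ and apply equation 3. With probability at least $1-\alpha-1/K$, every selected center has another within $r'+2L_St$, and so

$$R_n\le\beta\|B\|_{\rm op}\|B^{-1}\|_{\rm op}\,(r'+2L_St).$$

For fixed $\alpha$, the last factor is $O(a_n)$, which proves the claim. □
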